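# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE QUASI-NATURAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-natural gradient (QNG) method of He, Zheng, Zhou, and Chen preconditions stochastic gradients with a limited-memory approximation of the Fisher information matrix. Their main theorem states that the gradients tend to zero with probability 1 on smooth nonconvex problems, even though the Fisher approximations need not be uniformly bounded. This paper gives a short, self-contained proof under the original assumptions. Completing a square against a delayed gradient removes the random matrix from the descent inequality. The cube of the gradient norm then has summable increments and therefore converges. The proof uses no tail estimates, crossing times, or martingale convergence theorem. It also closes a gap in the published argument.

**Key words.** natural gradient, stochastic optimization, almost sure convergence, limited-memory methods

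**AMS subject classifications.** 90C06, 90C15, 65K05

## 1. Introduction.

Training a statistical model usually means minimizing an empirical risk

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1N\sum_{i=1}^N f(\theta;\xi_i),\tag{1.1}$$

where each sample $\xi_i=(x_i,z_i)$ is an input-output pair and the loss $f$ is built from a prediction density $p_\theta(z|x)$. The natural gradient method [1] multiplies the gradient by the inverse Fisher information matrix of this density. To make that affordable for large $n$, He, Zheng, Zhou, and Chen [7] introduced the QNG method, which assembles a Fisher approximation from the last few of a sequence of random vectors.

This article is about their global convergence theorem [7, Theorem 3.3]: under four assumptions, recalled below, $\nabla F(\theta_t)\to0$ with probability 1. A proof has to overcome two difficulties. First, the random vectors satisfy only a second moment bound. The Fisher approximation can therefore be arbitrarily large, and it is correlated with the current gradient. Second, a descent inequality directly gives small gradients only along a subsequence.

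The proof in [7] meets the first difficulty with tail bounds and truncation, and the second with a contradiction argument about level crossings. We replace each by one algebraic step. For the first, we complete a square against the gradient at the start of the memory window, which is determined before any vector in the window is drawn. For the second, we expand the increment of $\|\nabla F(\theta_t)\|^3$. Both steps have antecedents in other settings, which are credited in section 4.

Section 2 recalls the method, and section 3 proves the theorem. Section 4 compares the proof with earlier ones, and section 5 concludes. The supporting calculations are given in full in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Empty sums are zero, and empty products are $1$ or the identity matrix $I$. Relations between random variables hold with probability 1.

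## 2. Algorithm definition.

The inputs are a point $\theta_1$, a sequence of positive step sizes $\eta_t$, a memory length $l\ge1$, and a decay rate $c_v\in(0,1)$, all deterministic. Iteration $t$ draws a minibatch $\mathcal S_t$ and outputs $\hat z_i\sim p_{\theta_t}(z|x_i)$, and forms

$$g_t=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\nabla f(\theta_t;\xi_i),\qquad v_t=\frac1{\sqrt{|\mathcal S_t|}}\sum_{i\in\mathcal S_t}\nabla\log p_{\theta_t}(\hat z_i|x_i).\tag{2.1}$$

Put $\alpha=\sqrt{1-c_v}$ and $\tau=\min\{t-1,l\}$. The QNG method [7, Algorithm 2.2] is the recursion

$$\tilde A_t=K_{t-\tau}\cdots K_{t-1},\qquad \tilde V_t=\tilde A_t\tilde A_t^T,\tag{2.2a}$$

$$\theta_{t+1}=\theta_t-\eta_t\tilde V_t^{-1}g_t,\tag{2.2b}$$

$$q_t=\tilde A_t^{-1}v_t,\qquad K_t=\left(\alpha^2I+c_vq_tq_t^T\right)^{1/2}.\tag{2.2c}$$

The square root is the symmetric positive definite one, written out in [7, (2.11)].

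We abbreviate $G_t=\nabla F(\theta_t)$. Let $\mathbb E_t$ denote expectation conditional on all draws made before iteration $t$, and let $\mathbb E$ denote total expectation. Those earlier draws determine $\theta_t$, $G_t$, and $\tilde V_t$. As in [7], the minibatch gradient is unbiased:

$$\mathbb E_t[g_t]=G_t.\tag{2.3}$$

The vectors $g_t$ and $v_t$ may depend on each other in any way, and their particular form (2.1) plays no further role.

## 3. Convergence.

We begin with two bounds on the Fisher approximation that hold by construction. They are a variant of [7, Lemma 3.1] and are proved in Appendix A.

**LEMMA 3.1.** *For every $t\ge1$,*

$$\|\tilde V_t^{-1}\|\le\alpha^{-2l}\qquad\text{and}\qquad\|\tilde V_t\|\le\prod_{j=t-\tau}^{t-1}\left(\alpha^2+c_v\alpha^{-2l}\|v_j\|^2\right).\tag{3.1}$$

The assumptions are exactly those of [7].

*Assumption 1.* $F\ge F_{\min}$ for some real $F_{\min}$, and $F$ has an $L$-Lipschitz gradient on $\mathbb R^n$.

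*Assumption 2.* For some constant $M_g$, $\mathbb E_t\|g_t\|^2\le M_g^2$ for all $t$.

*Assumption 3.* $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

*Assumption 4.* For some constant $M_v$, $\mathbb E_t\|v_t\|^2\le M_v^2$ for all $t$.

Set $M=\alpha^{-2l}M_g$. Under Assumptions 1 and 2,

$$\|G_t\|\le M_g,\qquad\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le M^2\eta_t^2,\qquad\mathbb E_t\|G_{t+1}-G_t\|^2\le L^2M^2\eta_t^2.\tag{3.2}$$

The first bound follows from (2.3) and Jensen's inequality, the second from (2.2b) and (3.1), and the third from the second.

The next lemma is a descent inequality in which the Fisher approximation no longer appears. It is proved in Appendix B by completing a square.

**LEMMA 3.2.** *Let Assumptions* 1, 2, *and* 4 *hold, and let $\bar\eta=\sup_t\eta_t<\infty$. Then, for every $t\ge1$,*

$$\mathbb E F(\theta_{t+1})-\mathbb E F(\theta_t)\le-\frac{\eta_t}{C}\,\mathbb E\|G_t\|^2+D\sum_{j=t-\tau}^{t}\eta_j^2,\tag{3.3}$$

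*where $C=\max\{1,(\alpha^2+c_v\alpha^{-2l}M_v^2)^l\}$ and $D=\frac12LM^2+\bar\eta\,lL^2M^2$.*

We can now prove the main theorem of [7].

**THEOREM 3.3.** *Under Assumptions* 1–4, *the QNG iterates satisfy*

$$\lim_{t\to\infty}\|\nabla F(\theta_t)\|^2=0\quad\text{with probability }1.$$

*Proof.* Write $a_t=\|G_t\|$. The step sizes are bounded by Assumption 3, so we may sum (3.3) over $t$. Each $\eta_j^2$ occurs at most $l+1$ times, and hence

$$\sum_{t=1}^\infty\eta_t\,\mathbb E[a_t^2]\le C\Big(F(\theta_1)-F_{\min}+(l+1)D\sum_{t=1}^\infty\eta_t^2\Big)<\infty.\tag{3.4}$$

With $\delta_t=a_{t+1}-a_t$, we have the identity

$$a_{t+1}^3-a_t^3=3a_t^2\delta_t+(2a_t+a_{t+1})\delta_t^2.\tag{3.5}$$

Since $|\delta_t|\le\|G_{t+1}-G_t\|$, the bounds (3.2) give $\mathbb E_t[\delta_t^2]\le L^2M^2\eta_t^2$, and thus $\mathbb E_t|\delta_t|\le LM\eta_t$. They also give $2a_t+a_{t+1}\le3M_g$. As $a_t$ is determined before iteration $t$,

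$$\mathbb E|a_{t+1}^3-a_t^3|\le3LM\,\eta_t\,\mathbb E[a_t^2]+3M_gL^2M^2\eta_t^2.\tag{3.6}$$

By (3.4) and (3.6), the nonnegative series

$$\sum_t|a_{t+1}^3-a_t^3|\qquad\text{and}\qquad\sum_t\eta_ta_t^2$$

have finite expectations, so both are finite with probability 1. Finiteness of the first makes $a_t$ converge. Finiteness of the second forces the limit to be zero, because $\sum_t\eta_t=\infty$. ∎

Lemma 3.2 also yields a rate for strongly convex problems. This by-product is not needed for Theorem 3.3 and is proved in Appendix C.

**THEOREM 3.4.** *Let Assumptions* 1, 2, *and* 4 *hold, and let $F$ be $\mu$-strongly convex with minimum $F_*$. If $\eta_t=\eta_1T_1/(T_1+t-1)$ with $T_1>0$ and $\eta_1T_1>C/(2\mu)$, then $\mathbb E F(\theta_t)-F_*=O(1/t)$.*

*Remarks.* The rate in [7, Theorem 3.4] requires the deterministic bound $\|v_t\|\le M_v$ and a threshold on $\eta_1T_1$ at least as large as ours. Theorem 3.4 dispenses with that bound, but it does not reproduce the explicit constant given there.

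The exponent 3 in (3.5) is chosen to match (3.4). The increments of $a_t^2$ would lead to terms $\eta_ta_t$, which (3.4) does not control, whereas those of $a_t^3$ lead to $\eta_ta_t^2$.

## 4. Related work.

The only earlier proof of Theorem 3.3 that we know is the original one [7]. It carries a random product like that in (3.1) through the descent inequality, bounds the tail of this product, and truncates to obtain $\liminf_t\|G_t\|=0$. It then excludes repeated crossings between two levels, following Wang et al. [15]. As printed, that last stage has a gap. The crossing indices are random, but they are moved through expectations in [7, (3.17) and (3.20)]. In addition, [7, (3.18)] applies a tail bound for fixed times along these random intervals. Our proof has no separate $\liminf$ stage, and all its indices are deterministic.

General results on preconditioned stochastic gradients use hypotheses that are unavailable here. Wang et al. [15] assume uniform upper and lower spectral bounds. Assumption 4 does not supply both, since $v_t$ can be unbounded, as it is for Gaussian prediction models. Leluc and Portier [8] allow the spectral bounds to vary, but assume a coercive objective with a unique stationary point.

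For the passage from a subsequence to the whole sequence, the classical reference is Bertsekas and Tsitsiklis [2]. The simplest earlier argument we know is that of Orabona [12], which combines martingale convergence with a lemma excluding oscillation of real sequences; see [10, 11] for later uses of this approach. The theorem of Li and Milzarek [9] likewise rests on martingale convergence and a construction of crossing subsequences. These tools take a summability statement such as (3.4) as their input, so for QNG they would still need a result like Lemma 3.2. Given that lemma, the two lines (3.5) and (3.6) replace them entirely. Bottou [3] and Bottou, Curtis, and Nocedal [4] also avoid crossings, by expanding $\|\nabla F\|^2$, but they need more smoothness than Assumption 1 provides.

Both of our devices adapt known ideas. Conditioning on a delayed iterate is standard for gradient methods with Markovian samples [5, 13], where the delay is a mixing time. Here the delay is the memory length, and Young's inequality lets us use it with only a first moment bound on $\tilde V_t$. The cube comes from Tao's version of Barbălat's lemma [14]: a square integrable function $u$ with bounded derivative tends to zero, because $(u^3)'$ is integrable. Related statements appear in [6]. Inequality (3.6) is a discrete stochastic form of that observation.

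## 5. Concluding remarks.

The global convergence of QNG follows from the usual descent estimate, one completed square, and one expanded cube. The proof uses only three properties of the positive definite matrix $\tilde V_t$: it is determined before iteration $t$, its inverse is uniformly bounded, and its norm has bounded conditional expectation at the start of the memory window. The same proof therefore applies to any preconditioner with these properties. As in [7], the constants can grow exponentially with the memory length, so the analysis does not explain the practical advantage of QNG over stochastic gradient descent.

## Appendix A. Proof of Lemma 3.1.

By (2.2c), $\|K_j^{-1}\|\le\alpha^{-1}$ and $\|K_j\|^2=\alpha^2+c_v\|q_j\|^2$. The first relation gives $\|\tilde A_t^{-1}\|\le\alpha^{-\tau}\le\alpha^{-l}$ for every $t$. Hence $\|\tilde V_t^{-1}\|\le\alpha^{-2l}$ and $\|q_j\|\le\alpha^{-l}\|v_j\|$. The second bound in (3.1) now follows from $\|\tilde V_t\|\le\prod_{j=t-\tau}^{t-1}\|K_j\|^2$. ∎

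## Appendix B. Proof of Lemma 3.2.

Apply $\mathbb E_{t-1},\dots,\mathbb E_{t-\tau}$ in turn to the product in (3.1). By Assumption 4, this gives $\mathbb E_{t-\tau}\|\tilde V_t\|\le C$. The delayed gradient $y=G_{t-\tau}$ is bounded and is determined before iteration $t-\tau$, so

$$\mathbb E[y^T\tilde V_ty]\le C\,\mathbb E\|y\|^2.\tag{B.1}$$

Next, since $\tilde V_t=\tilde A_t\tilde A_t^T$,

$$0\le\frac1C\big\|C\tilde A_t^{-1}G_t-\tilde A_t^Ty\big\|^2=C\,G_t^T\tilde V_t^{-1}G_t-2G_t^Ty+\frac1C\,y^T\tilde V_ty.$$

Taking expectations and using (B.1), we obtain

$$C\,\mathbb E[G_t^T\tilde V_t^{-1}G_t]\ge\mathbb E\big[2G_t^Ty-\|y\|^2\big]=\mathbb E\|G_t\|^2-\mathbb E\|G_t-y\|^2.\tag{B.2}$$

The vector $G_t-y$ is a sum of $\tau\le l$ consecutive gradient increments. By the Cauchy–Schwarz inequality and (3.2),

$$\mathbb E\|G_t-y\|^2\le lL^2M^2\sum_{j=t-\tau}^{t-1}\eta_j^2.\tag{B.3}$$

Finally, Assumption 1 gives

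$$F_{\min}\le F(\theta_{t+1})\le F(\theta_t)-\eta_tG_t^T\tilde V_t^{-1}g_t+\frac L2\|\theta_{t+1}-\theta_t\|^2.$$

By induction and (3.2), every $F(\theta_t)$ is integrable. Since $G_t$ and $\tilde V_t$ are determined before iteration $t$, (2.3) and (3.2) yield

$$\mathbb E F(\theta_{t+1})-\mathbb E F(\theta_t)\le-\eta_t\,\mathbb E[G_t^T\tilde V_t^{-1}G_t]+\tfrac12LM^2\eta_t^2.$$

Substituting (B.2) and (B.3) and using $\eta_t/C\le\bar\eta$ gives (3.3). ∎

## Appendix C. Proof of Theorem 3.4.

We use the standard induction, as in [4, 7]. Put $e_t=\mathbb E F(\theta_t)-F_*$, $k_t=T_1+t-1$, and $\gamma=2\mu\eta_1T_1/C>1$. Strong convexity gives $\mathbb E\|G_t\|^2\ge2\mu e_t$. Also, $\eta_j\le(1+l/T_1)\eta_t$ for $t-\tau\le j\le t$. Hence (3.3) implies, for some constant $B$,

$$e_{t+1}\le(1-\gamma/k_t)e_t+B/k_t^2.$$

Choose $t_0$ with $k_{t_0}\ge\gamma$ and let $\rho=\max\{B/(\gamma-1),\,k_{t_0}e_{t_0}\}$. If $t\ge t_0$ and $e_t\le\rho/k_t$, then

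$$e_{t+1}\le\frac{\rho(k_t-\gamma)+B}{k_t^2}\le\frac{\rho(k_t-1)}{k_t^2}\le\frac{\rho}{k_t+1}.$$

Thus $e_t\le\rho/k_t$ for all $t\ge t_0$. ∎
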